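\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{continued}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Example~\ref{ex:cs} continued:}]}{\end{trivlist}}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\Pc}{\mathcal P}
\newcommand{\B}{\mathcal B}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Exchangeable data and the limits of pooling in incomplete models}
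\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which mixtures of i.i.d.\ laws an incomplete model can generate when selection may depend on the whole sample. With finitely many outcomes and no moment equalities, the answer is Artstein's inequalities with each probability replaced by its~$L^n$ norm under the mixing distribution, where~$n$ is the sample size. These inequalities are necessary, and they are sufficient up to a margin~$o(1/n)$ that is uniform over mixing distributions. We then determine the best attainable confidence region when the data consist of~$S$ segments of~$n$ units, each segment with its own selection rule. If no inequality binds in almost all segments, validity under unrestricted selection limits precision to the order~$\max\{(n\log S)^{-1/2},n^{-1}\}$. This holds even in designs where the same data yield precision~$(nS)^{-1/2}$ once selection is assumed independent. We give the exact limit shape for every growth rate of~$S$, and a region with finite-sample coverage that attains it.

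\vskip10pt
\noindent\textit{Keywords}: Incomplete models, dependent selection, exchangeability, core determining classes, incidental parameters.

\vskip5pt
\noindent\textit{JEL codes}: C12, C23, C57
\end{abstract}
\maketitle

\section*{Introduction}

This paper concerns structural models that specify the distribution of a latent variable and predict a set of outcomes for each of its values. The mechanism that selects from this set is unknown. For one observation, the compatible distributions~$P$ are described by the inequalities of \cite{Art}: $P(B)\le\nu_\theta(B)$ for every set of outcomes~$B$, where~$\nu_\theta(B)$ is the probability that the prediction meets~$B$. See \cite{BMM} and \cite{GH}. For a sample, \cite{EKS} and \cite{LH} allow the selection in each unit to depend on the latent variables of all units. \cite{LH} construct an optimal-transport test whose size is controlled in finite samples over the resulting null hypothesis.

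Their analysis covers two extremes. A product law belongs to the null exactly when its marginal satisfies Artstein's inequalities. An infinitely exchangeable process can be consistently rejected exactly when almost all of its i.i.d.\ components violate them. We ask what happens in between: \emph{which mixtures of i.i.d.\ laws belong to the null at a given sample size?} Such mixtures arise whenever units come in segments, such as markets, stores or periods, and each segment has its own unobserved selection rule.

Our first result is that only the events ``all~$n$ outcomes lie in~$B$'' matter. They yield the inequalities
\[
\Big(\int P(B)^n\,\Lambda(dP)\Big)^{1/n}\le\nu_\theta(B),
\]
where~$\Lambda$ is the mixing distribution. If these hold with a margin~$\varepsilon/n$, for any fixed~$\varepsilon>0$ and large~$n$, some selection mechanism reproduces the joint law of the sample \emph{exactly}. A mixture can therefore be compatible with the model although none of its components is.

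Our second result measures the cost for inference. Suppose that there are~$S$ segments of size~$n$, and that the true selection is independent across units given each segment's rule. An analyst who assumes this independence can find the segments in which an inequality binds and pool them, with precision~$(nS)^{-1/2}$ when there are finitely many rules. An analyst who leaves selection unrestricted cannot, unless the inequality binds in almost all segments. For her the number of segments enters only through its logarithm, and it stops mattering once~$\log S$ exceeds a multiple of~$n$. The sharp constant involves the logarithm of the fraction of segments in which the inequalities bind. This is an incidental parameter problem in the sense of \cite{NS}, created by robustness to dependent selection.

The closest precedent for the first result is in the theory of stochastic domination. A mixture of i.i.d.\ Bernoulli vectors is dominated by a product law if and only if an~$L^n$ inequality holds. See \cite{MSH}, corollary~1.1 of \cite{LS}, and \cite{Yu}. In our terms, this is the model whose two possible predictions are~$\{0\}$ and~$\{0,1\}$. The argument in the last two papers rests on the convexity of a likelihood ratio in a single count. The exact equivalence fails in other models, as we show, and our proof uses a different construction. The aim of reducing the list of inequalities is that of core determining classes \citep{GH}. Here the reduction comes from the mixture structure of the data.

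On inference, \cite{KZ} prove that least favorable pairs in repeated incomplete experiments are products. Dependent selection thus does not make two parameter values harder to separate in the minimax sense. We study power under a given heterogeneous selection, where the least favorable null is far from a product. Dependent and independent selection also correspond to adaptive and oblivious adversaries in robust statistics. \cite{CHLLN} separate the two in Gaussian mean testing, and \cite{BV} show that subsampling makes them equivalent at a polynomial cost in sample size. To our knowledge, neither the characterization beyond the one-sided binary model nor the limit to pooling has appeared before.

\subsubsection*{Notation and preliminaries}
For a signed measure~$q$ and a function~$r$ on a finite set, $q(r):=\sum_uq(u)r(u)$. Ratios and products of functions are pointwise. We write~$\|r\|$ for the maximum norm, $\osc r:=\max r-\min r$, $\|\cdot\|_{TV}$ for total variation distance, and~$\log0:=-\infty$.

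\subsubsection*{Overview}
Section~\ref{sec:model} sets out the model and the sampling design. Section~\ref{sec:comp} characterizes compatible mixtures, and section~\ref{sec:inf} treats inference. Appendix~\ref{sec:proofs} derives the results from a coupling proposition, which is proved in appendix~\ref{sec:lemmas}.

\section{Theoretical framework}\label{sec:model}

\subsection{Structural model with finitely many outcomes}
The outcome space~$\Y$ is finite. A latent variable affects compatibility only through the set of outcomes it predicts, so we identify the two. Let~$\U$ be a family of at least two nonempty subsets of~$\Y$ whose union is~$\Y$. At parameter value~$\theta\in\Theta\subseteq\mathbb R^{d_\theta}$, the predicted set has distribution~$q_\theta$ on~$\U$. The null hypothesis of \cite{LH} then takes the following form.

\begin{definition}[Compatible laws]
$\Pc_\theta^{(n)}$ is the set of laws of vectors~$(Y_1,\ldots,Y_n)$ that can be coupled with~$(U_1,\ldots,U_n)\sim q_\theta^{\otimes n}$ so that~$Y_i\in U_i$ for all~$i$.
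\end{definition}

Let~$\nu_\theta(B):=q_\theta\{u:u\cap B\ne\varnothing\}$. Let~$\B$ collect the nonempty~$B\subseteq\Y$ that are disjoint from some member of~$\U$. By Artstein's theorem, $P$ belongs to~$\Pc_\theta:=\Pc_\theta^{(1)}$ if and only if~$P(B)\le\nu_\theta(B)$ for all~$B\in\B$.

\subsection{Sampling design and target of inference}
For a probability measure~$\Lambda$ on the distributions on~$\Y$, let
\[
M_\Lambda^{(n)}:=\int P^{\otimes n}\,\Lambda(dP).
\]
By de Finetti's theorem, these are the laws of the first~$n$ terms of infinitely exchangeable sequences. The data~$(Y_{ki})$ consist of segments~$k\le S$ with units~$i\le n$, and have law~$(M_\Lambda^{(n)})^{\otimes S}$. Segment~$k$ thus draws an unobserved~$P_k\sim\Lambda$, and its outcomes are i.i.d.\ from~$P_k$.

The law of the data belongs to~$\Pc_\theta^{(nS)}$ if and only if~$\theta$ belongs to
\[
\Theta_n:=\{\theta:M_\Lambda^{(n)}\in\Pc_\theta^{(n)}\},
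\]
as one sees by taking marginals in one direction and independent copies in the other. This is the sharp identified set for segments of size~$n$. A confidence region is \emph{valid} if, for every~$\theta$, it contains~$\theta$ with probability at least~$1-\alpha$ under every law in~$\Pc_\theta^{(nS)}$.

\subsection{Example}
\begin{example}[Consideration sets with a promoted product]\label{ex:cs}
We use the three-product version of the model of \cite{BCMT} that \cite{LH} simulate. A consumer may choose any product except the one she ranks last. Take as parameter the probabilities~$\theta_d$ that product~$d$ is ranked last, which sum to one. Then~$\B$ consists of the singletons, and~$\nu_\theta(\{d\})=1-\theta_d$. The true value is~$\theta_0=(1/3,1/3,1/3)$.

Each segment promotes one product, drawn uniformly and independently of tastes. Consumers buy it unless they rank it last, in which case they buy their favorite. Hence~$\Lambda$ is uniform on the three permutations of~$(2/3,1/6,1/6)$. The only~$\theta$ compatible with all three is~$\theta_0$.
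\end{example}

\section{Compatibility of exchangeable samples}\label{sec:comp}

\subsection{Artstein's inequalities in~$L^n$}
Applied to the whole sample, Artstein's theorem gives one inequality for each subset of~$\Y^n$. The next theorem reduces them to fewer than~$2^{|\Y|}$.

\begin{theorem}\label{thm:Ln}
For every~$\underline q>0$ and~$\varepsilon\in(0,1)$ there is~$n_0$, depending only on~$|\Y|$, $\underline q$ and~$\varepsilon$, such that the following holds for every~$\Lambda$ and every~$\theta$ with~$\min_uq_\theta(u)\ge\underline q$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If~$M_\Lambda^{(n)}\in\Pc_\theta^{(n)}$, then
\begin{equation}\label{eq:nec}
\int P(B)^n\,\Lambda(dP)\le\nu_\theta(B)^n\quad\text{for all }B\in\B.
\end{equation}
\item Conversely, $M_\Lambda^{(n)}\in\Pc_\theta^{(n)}$ if~$n\ge n_0$ and
\begin{equation}\label{eq:suf}
\int P(B)^n\,\Lambda(dP)\le(1-\varepsilon)\,\nu_\theta(B)^n\quad\text{for all }B\in\B.
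\end{equation}
\end{enumerate}
\end{theorem}

After taking~$n$th roots, the two conditions differ by the factor~$(1-\varepsilon)^{1/n}$. Since~$\varepsilon$ is arbitrary, the gap is~$o(1/n)$, uniformly in~$\Lambda$.

The idea of the proof is as follows. We draw the outcomes first and attach a predicted set to each. The resulting latent sample has the wrong law, but the slack in~\eqref{eq:suf} leaves a few units whose sets can be changed without changing their outcomes. We change them so as to move the latent frequencies toward~$q_\theta$. Every frequency vector is a convex combination of~$q_\theta$ and conditionals~$q_\theta(\cdot\,|\,V)$. By convexity, the likelihood ratio after the change need only be controlled at these conditionals, and~\eqref{eq:suf} does that. A small excess remains near~$q_\theta$, and an isoperimetric inequality absorbs it.

\begin{continued}
Fix~$\theta=\theta_0$, and let~$\Lambda_p$ be uniform on the permutations of~$(p,\frac{1-p}2,\frac{1-p}2)$. For~$p>2/3$, every component violates the model. By theorem~\ref{thm:Ln}, the first sample size at which the mixture is incompatible is~$(1+o(1))\log3/\log(3p/2)$ as~$p\downarrow2/3$. At smaller sizes no valid test has power above its level.

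The same family shows that~$\varepsilon$ cannot be zero. For each~$n\ge3$, some~$p\in(2/3,1)$ makes all of~\eqref{eq:nec} equalities. All consumers then choose the same product with probability~$3(2/3)^n$. Their predicted sets have a common element only with probability~$3(2/3)^n-3(1/3)^n$.
\end{continued}

\begin{remark}[Moment equalities]\label{rem:eq}
Suppose~$\Y$ splits into several blocks and each predicted set lies within one block. The model then fixes the block probabilities, and~\eqref{eq:suf} cannot hold. The theorem still applies if only one block~$C$ has several outcomes, as in the two-player entry game. For~$n\ge2$, \eqref{eq:nec} and Jensen's inequality force almost every~$P$ to have the block probabilities of the model. Given this, compatibility is equivalent to compatibility of~$\int P(\cdot\,|\,C)^{\otimes n}\Lambda(dP)$ with the model conditioned on~$C$. For necessity, condition on all~$n$ sets lying in~$C$. For sufficiency, draw the blocks first and use as many coordinates of the conditional coupling as there are units in~$C$.
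\end{remark}

\subsection{The identified set in long segments}
The remaining results are local to a true value~$\theta_0$.

\begin{assumption}\label{ass:loc}
The measure~$\Lambda$ is fixed and~$\Lambda(\Pc_{\theta_0})=1$. The map~$\theta\mapsto q_\theta$ is differentiable at the interior point~$\theta_0$, and~$q_0:=q_{\theta_0}$ is strictly positive.
\end{assumption}

Write~$\nu_0:=\nu_{\theta_0}$, and~$\dot q_h$, $\dot\nu_h$ for derivatives at~$\theta_0$ in direction~$h$. Let~$w_B:=\Lambda\{P:P(B)=\nu_0(B)\}$ be the fraction of segments in which the inequality for~$B$ binds.

\begin{corollary}\label{cor:id}
Under assumption~\ref{ass:loc}, if~$\dot\nu_h(B)>\nu_0(B)\log w_B$ for all~$B\in\B$, then~$\theta_0+h/n\in\Theta_n$ for all large~$n$. If the reverse strict inequality holds for some~$B\in\B$, then~$\theta_0+h/n\notin\Theta_n$ for all large~$n$.
\end{corollary}

In example~\ref{ex:cs}, the identified set is to first order the triangle~$\max_d\theta_d\le\frac13+\frac{2\log3}{3n}$.

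\section{Inference with many segments}\label{sec:inf}

The events in~\eqref{eq:nec} are exponentially rare, so~$\Theta_n$ need not describe what can be learned from a moderate number of segments. From now on~$n\to\infty$, $S=S_n\to\infty$ and~$n^{-1}\log S\to\beta\in[0,\infty]$.

\subsection{A benchmark under independent selection}
Ordinary sample splitting gives the parametric rate.

\begin{proposition}\label{prop:ind}
There is a region that contains~$\theta$ with probability at least~$1-\alpha$ whenever the outcomes are independent with marginals in~$\Pc_\theta$, hence also under mixtures of such laws, and that has the following property. Suppose assumption~\ref{ass:loc} holds, $\Lambda$ has finite support and~$\beta=0$. If~$\theta_n\to\theta_0$ and~$\sqrt{nS}\,(\nu_0(B)-\nu_{\theta_n}(B))\to\infty$ for some~$B\in\B$ with~$w_B>0$, then the region excludes~$\theta_n$ with probability tending to one.
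\end{proposition}

\subsection{Construction of a valid region}
Set~$m:=\sqrt{n/(2\log S)}$ if~$\beta=0$, and~$m:=1$ otherwise. The local scale is
\[
\delta_n:=\frac mn=\begin{cases}(2n\log S)^{-1/2}&\text{if }\beta=0,\\ n^{-1}&\text{if }\beta>0.\end{cases}
\]
For~$f:\U\to\mathbb R$, let~$f_*(y):=\min_{u\ni y}f(u)$. Enumerate~$\mathbb Q^{\U}$ as~$f_1,f_2,\ldots$, and define
\begin{gather*}
\kappa_j(\theta):=\frac{q_\theta(f_je^{f_j/m})}{q_\theta(e^{f_j/m})},\qquad
p_j(\theta):=q_\theta^{\otimes n}\Big\{\frac1n\sum_if_j(U_i)\ge\kappa_j(\theta)\Big\},\\
N_j(\theta):=\#\Big\{k\le S:\frac1n\sum_if_{j*}(Y_{ki})\ge\kappa_j(\theta)\Big\}.
\end{gather*}
We reject when too many segments are extreme, in the manner of higher criticism \citep{DJ}:
\[
CR^*:=\Big\{\theta:N_j(\theta)\le Sp_j(\theta)+\sqrt{2^jSp_j(\theta)/\alpha}\ \text{ for all }j\ge1\Big\}.
\]

\subsection{The sharp limit to precision}
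Every~$P\in\Pc_{\theta_0}$ satisfies~$P(r_*)\le q_0(r)$ for all~$r:\U\to\mathbb R$. Let
\[
w(r):=\Lambda\{P:P(r_*)=q_0(r)\}
\]
be the fraction of segments in which this inequality binds. It depends on~$r$ only through the ordering that~$r$ induces on~$\U$; see~\eqref{eq:w}. On the hyperplane~$\{r:q_0(r)=0\}$, define
\[
\Zc_0:=\{r:q_0(r^2)\le1\},\qquad
\Zc_\beta:=\{r\ge-1:q_0((1+r)\log(1+r))\le\beta\}\quad(\beta>0).
\]
These are the rescaled deviations of latent frequencies that can be expected to occur among~$S$ segments.

\begin{theorem}\label{thm:pool}
The region~$CR^*$ is valid for all~$n$ and~$S$. Under assumption~\ref{ass:loc}, let~$\theta_n:=\theta_0+\delta_nh$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If~$\dot q_h(r)<\log w(r)$ for some~$r\in\Zc_\beta$, then~$\Pb(\theta_n\in CR^*)\to0$.
\item If~$\dot q_h(r)>\log w(r)$ for all~$r\in\Zc_\beta\setminus\{0\}$, then there are~$M_n'\in\Pc_{\theta_n}^{(n)}$ with
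\[
\big\|(M_\Lambda^{(n)})^{\otimes S}-(M_n')^{\otimes S}\big\|_{TV}\to0.
\]
Hence~$\liminf\Pb(\theta_n\in CR)\ge1-\alpha$ for every sequence of valid regions~$CR$.
\end{enumerate}
\end{theorem}

Apart from cases of equality, the smallest attainable region in local coordinates is therefore the convex set
\[
\{h:\dot q_h(r)\ge\log w(r)\text{ for all }r\in\Zc_\beta\},
\]
which does not depend on~$\alpha$. For nonconstant~$r$, we have~$w(r)\le\max_{B\in\B}w_B$. If no inequality binds in almost all segments, part~(ii) thus applies to all~$h$ near zero, and no valid region shrinks faster than~$\delta_n$. The laws in part~(ii) are independent across segments. Assuming independence between segments therefore does not help.

The reason that pooling fails is simple. Suppose~$\theta_n$ makes~$B$ slightly harder to reach. The selection mechanism can steer toward~$B$ more often in the segments whose latent draws favor it. If it steers in a fraction~$w_B$ of segments, it can tilt their latent distribution by any density bounded by~$1/w_B$. Imitating~$q_0$ up to~$\sqrt{2\log S}$ standard deviations requires a log density of order~$\delta_n\sqrt{n\log S}$. The proof shows that these imitations can be carried out for all inequalities at once, and for the entire law of the data.

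\begin{continued}
Here~$w(r)=1/3$ if~$r(u)=b\,(1\{d\in u\}-2/3)$ for some product~$d$ and~$b>0$, and~$w(r)=0$ for all other nonzero centered~$r$. When~$\beta=0$, the largest admissible~$b$ is~$3/\sqrt2$. To first order, the best valid region is the triangle
\[
\max_d\theta_d\le\frac13+\frac{\log3}{3\sqrt{n\log S}}.
\]
On the same data, proposition~\ref{prop:ind} gives precision~$(nS)^{-1/2}$. For~$\beta\ge\log(3/2)$, the largest~$b$ is~$3/2$ and we recover the identified set.

We can also locate the optimal-transport test in this design. Take the finite-outcome statistic of \cite{LH} with discrepancy zero for a predicted outcome in the same segment, and one otherwise. It equals~$S^{-1}\sum_k\max_d(\hat P_k(d)-1+\theta_d)_+$, where~$\hat P_k$ is the empirical law in segment~$k$. Its worst-case counterpart replaces~$\hat P_k(d)$ with the share of simulated sets that contain~$d$. If~$\theta_n-\theta_0=o(n^{-1/2})$, the two statistics multiplied by~$\sqrt n$ converge in probability to~$\E(G_1)_+$ and~$\E\max_dG_d$. Here~$G$ is centered Gaussian with variances~$2/9$ and covariances~$-1/9$. The second limit is larger, so this test retains~$\theta_n$ with probability tending to one. When~$\beta=0$, the region~$CR^*$ improves on it by a factor of order at least~$\sqrt{\log S}$.
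\end{continued}

\section*{Discussion}

When selection rules differ across segments, unrestricted selection replaces the conditional Artstein inequalities with their~$L^n$ versions, and it removes almost all the benefit of pooling. The loss occurs even though the data contain no dependent selection. It follows from the coverage requirement and applies to every procedure.

The results have limits. Outcomes are finite, and we have not made~$n_0$ explicit. Theorem~\ref{thm:Ln}(ii) covers moment equalities only as in remark~\ref{rem:eq}. Theorem~\ref{thm:pool}(ii) does not cover them, and the cases of equality in that theorem are left open. The region~$CR^*$ is designed to establish the bound and has not been tuned for applications. Finally, our example forces only an exponentially small~$\varepsilon$ in~\eqref{eq:suf}, and we do not know whether such an~$\varepsilon$ suffices.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

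Positive constants~$c,C$ do not depend on~$n$ and may change between lines. Estimates are asserted for all large~$n$. Expectations include the average over~$P\sim\Lambda$.

The letter~$V$ denotes a nonempty proper subset of~$\U$. Let~$B_V$ be the set of outcomes that belong to no~$u\notin V$. It is empty or in~$\B$, and~$\nu_\theta(B_V)\le q_\theta(V)$. With~$b_V(r):=(\min_Vr-\max_{\U\setminus V}r)_+$,
\begin{equation}\label{eq:layer}
r=\min r+\sum_Vb_V(r)1_V,\qquad r_*=\min r+\sum_Vb_V(r)1_{B_V},\qquad\sum_Vb_V(r)=\osc r.
\end{equation}
Under assumption~\ref{ass:loc}, put~$\sigma_V(P):=q_0(V)-P(B_V)\ge0$. By~\eqref{eq:layer},
\begin{equation}\label{eq:w}
w(r)=\Lambda\{P:\sigma_V(P)=0\text{ whenever }b_V(r)>0\}.
\end{equation}
If~$\sigma_V(P)=0$, then~$B_V\in\B$ and its inequality binds at~$P$. This gives~$w(r)\le\max_Bw_B$ for nonconstant~$r$.

\subsubsection*{Lifts and rerouting}
Let~$q=q_{\theta_n}$, $\Lambda$ and~$m\ge1$ possibly depend on~$n$, with~$\min q\ge\underline q>0$. Put~$\delta:=m/n$ and~$t:=\sqrt n/m$. Write~$x$ for the frequency vector of a point of~$\U^n$, and identify permutation invariant subsets of~$\U^n$ with sets of frequency vectors. Put
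\[
r_x:=m(x/q-1),\qquad s(x):=\|r_x\|.
\]
Since~$q(r_x)=0$, we have~$s(x)\le\osc r_x$.

A \emph{lift} of~$P$ is a law~$\gamma_P$ on~$\{(y,u):y\in u\}$ with first marginal~$P$. Its second marginal is denoted~$q_P$. When we choose a lift subject to linear constraints, we take the one of least Euclidean norm, which is a Borel function of~$P$. Fix a constant~$L>0$. The \emph{marked part} of the lift is
\[
\mu_P(y,u):=\min\{\gamma_P(y,u),L\delta\},
\]
with marginals~$\mu_P(y)$ and~$\mu_P(u)$. A \emph{rule}~$\tau$ assigns to each~$y$ a distribution~$\tau(\cdot\,|\,y)$ on~$\{u:u\ni y\}$, and does not depend on~$P$. Rerouting the marked part by~$\tau$ gives the lift
\[
\gamma_P^\tau(y,u):=\gamma_P(y,u)-\mu_P(y,u)+\mu_P(y)\tau(u\,|\,y).
\]
Its second marginal~$q_P^\tau$ satisfies~$\|q_P^\tau-q_P\|\le C\delta$. Define
\[
g_P(r):=\min_\tau\,(q_P^\tau-q)(r)/\delta.
\]
Let~$\tau_r$ send~$y$ to the minimizer of~$r$ on~$\{u:u\ni y\}$, with ties broken in a fixed order. This rule attains the minimum for every~$P$. It also minimizes~$q_P^\tau(V)$ whenever~$b_V(r)>0$. Hence
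\begin{equation}\label{eq:g}
g_P(r)=\sum_Vb_V(r)\,g_P(1_V),\qquad q(V)+\delta g_P(1_V)\le\max\{P(B_V),\,q_P(V)-L\delta\}.
\end{equation}
For the inequality, note that the minimizing rule removes from~$V$ the marked mass of all pairs~$(y,u)$ with~$u\in V$ and~$y\notin B_V$. Either one such pair has marked mass~$L\delta$, or all are fully marked and only~$P(B_V)$ remains.

The density of~$(q_P^\tau)^{\otimes n}$ with respect to~$q^{\otimes n}$ is
\begin{equation}\label{eq:lr}
\ell_P^\tau(x):=\prod_u\big(q_P^\tau(u)/q(u)\big)^{nx(u)}\le\exp\{(q_P^\tau-q)(r_x)/\delta\},
\end{equation}
where the bound follows from~$\log v\le v-1$.

\begin{proposition}[Coupling]\label{prop:key}
Let~$\Rc=\Rc_n$ be a set of frequency vectors on which~$s\le C$. Assume the following.
\begin{enumerate}[label=\textnormal{(H\arabic*)}]
\item Either \textnormal{(a)} $m=1$ and~$\E R_P^n\le C$, where~$R_P:=\max_uq_P(u)/q(u)$; or \textnormal{(b)} $m\to\infty$, $t\to\infty$ and~$\|q_P-q\|\le C\delta$ for~$\Lambda$-almost all~$P$.
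\item $\E g_P(r)\le-c\osc r$ for all~$r$.
\item $\E\ell_P^{\tau_r}(x)\le1-c\,s(x)+C\eta$ whenever~$x\in\Rc$ and~$\|r-r_x\|\le\eta\le1$.
\end{enumerate}
Let~$e_n$ be the supremum of~$(q')^{\otimes n}(x\notin\Rc)$ over the laws~$q'$ of the form~$q$, $q_P$ or~$q_P^\tau$. Then, for all large~$n$, some~$M'\in\Pc_{\theta_n}^{(n)}$ satisfies~$\|M_\Lambda^{(n)}-M'\|_{TV}\le Ce_n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:Ln}]
If all outcomes lie in~$B$, all predicted sets meet~$B$. This proves~(i).

For~(ii), there are finitely many families~$\U$. It therefore suffices to fix~$\U$, take any sequence of instances~$(n,q,\Lambda)$ satisfying~\eqref{eq:suf} with~$n\to\infty$, and prove compatibility eventually. We apply proposition~\ref{prop:key} with~$m=1$ and~$\Rc$ the set of all frequency vectors, so that~$e_n=0$. Write~$\nu$ for~$\nu_\theta$.

By the max-flow min-cut theorem, $P$ has a lift with~$R_P\le\max_{B\ne\varnothing}P(B)/\nu(B)$. Then~\eqref{eq:suf} gives~$\E R_P^n\le1+|\B|\le2^{|\Y|}$, which is~(H1). Note that~$1\le R_P\le1/\underline q$.

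Let~$H_V:=\min_\tau q_P^\tau(V)/q(V)$. By~\eqref{eq:g},
\[
H_V^n\le\big(P(B_V)/q(V)\big)^n+(R_P-L/n)^n\le\big(P(B_V)/q(V)\big)^n+R_P^ne^{-L\underline q}.
\]
Choose~$L$ with~$2^{|\Y|}e^{-L\underline q}\le\varepsilon/2$. Then~$\E H_V^n\le1-\varepsilon/2$, and so~$\E H_V\le1-\varepsilon/(2n)$. Thus~$\E g_P(1_V)\le-\varepsilon\underline q/2$, and~(H2) follows from~\eqref{eq:g}.

For~(H3), put~$\lambda_V:=b_V(r_x)q(V)$ and~$\lambda_0:=\min(x/q)$. By~\eqref{eq:layer}, $x=\lambda_0q+\sum_V\lambda_Vq(\cdot\,|\,V)$ is a convex combination. Concavity of the logarithm, used twice, gives
\[
\ell_P^\tau(x)\le\prod_V\Big(\frac{q_P^\tau(V)}{q(V)}\Big)^{n\lambda_V}\le\lambda_0+\sum_V\lambda_V\Big(\frac{q_P^\tau(V)}{q(V)}\Big)^n.
\]
Take~$\tau=\tau_r$ with~$\|r-r_x\|\le\eta$. If~$b_V(r_x)>2\eta$, then~$b_V(r)>0$ and the ratio equals~$H_V$. Otherwise~$\lambda_V\le2\eta$, and the~$n$th power of the ratio is at most~$(R_P+C/n)^n\le CR_P^n$. Therefore
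\[
\E\ell_P^\tau(x)\le1-\frac\varepsilon2\sum_V\lambda_V+C\eta\le1-\frac{\varepsilon\underline q}2\,s(x)+C\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
By dominated convergence, $\E P(B)^n/\nu_{\theta_0+h/n}(B)^n$ tends to $w_B\exp\{-\dot\nu_h(B)/\nu_0(B)\}$. Apply theorem~\ref{thm:Ln}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
For each~$B\in\B$, keep the segments in which the frequency of~$B$ among the first~$\lfloor n/2\rfloor$ units is at least~$\nu_\theta(B)-n^{-1/4}$. Sum~$1\{Y_{ki}\in B\}-\nu_\theta(B)$ over the other units of these segments. Reject~$\theta$ if, for some~$B$, the sum exceeds~$\{nS\log(|\B|/\alpha)/2\}^{1/2}$. Coverage follows from Hoeffding's inequality, conditionally on the first halves.

Now take~$B$ and~$\theta_n$ as in the statement. Since~$\Lambda$ has finite support, a segment with~$P_k(B)<\nu_0(B)$ is kept with probability at most~$e^{-cn}$. As~$\beta=0$, with probability tending to one no such segment is kept. The number of kept segments with~$P_k(B)=\nu_0(B)$ is~$(w_B+o_p(1))S$. Given the~$P_k$ and the first halves, the sum then has mean at least~$cnS(\nu_0(B)-\nu_{\theta_n}(B))$ and variance at most~$nS$. Chebyshev's inequality concludes.
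\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Under a law in~$\Pc_\theta^{(nS)}$, we have~$f_{j*}(Y_{ki})\le f_j(U_{ki})$. Thus~$N_j(\theta)$ is bounded by a binomial variable with parameters~$S$ and~$p_j(\theta)$. By Chebyshev's inequality, the~$j$th constraint fails with probability at most~$2^{-j}\alpha$. This proves validity.

Write~$q=q_{\theta_n}$ and~$z:=m(x/q_0-1)$. Then~$(q-q_0)/\delta\to\dot q_h$ and~$m\delta=t^{-2}\to0$. We use Sanov's theorem when~$m=1$, and the moderate deviation principle when~$m\to\infty$ \citep[theorems~2.1.10 and~3.7.1]{DZ}. They state that, under~$q_0^{\otimes n}$, the vector~$z$ satisfies a large deviation principle on~$\{q_0(z)=0\}$ with speed~$t^2$ and good rate function
\[
I(z)=q_0\big((1+z)\log(1+z)\big)\quad(m=1),\qquad I(z)=q_0(z^2)/2\quad(m\to\infty).
\]
In the first case~$I(z)=\infty$ unless~$z\ge-1$. Let~$\bar\beta:=\lim t^{-2}\log S$, which is~$\beta$ in the first case and~$1/2$ in the second. When~$\beta<\infty$, we have~$\Zc_\beta=\{I\le\bar\beta\}$.

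If~$\|q'-q_0\|\le C\delta$ and~$k>1$ is fixed, the density of~$(q')^{\otimes n}$ has~$k$th moment~$(1+O(\delta^2))^n\to1$ under~$q_0^{\otimes n}$. By H\"older's inequality, for all events~$F$,
\begin{equation}\label{eq:holder}
(q')^{\otimes n}(F)\le2\,q_0^{\otimes n}(F)^{1-1/k}.
\end{equation}

\subsubsection*{Proof of~(i)}
The given~$r$ is nonzero and~$w(r)>0$. After multiplying~$r$ by a number slightly below one, we may assume~$I(r)<\bar\beta$, and~$r>-1$ if~$m=1$. Write~$r=e^f/q_0(e^f)-1$ if~$m=1$, and~$r=f-q_0(f)$ otherwise. A small perturbation of~$f$ that preserves its ordering, including ties, leaves~$w(r)$ unchanged and keeps the strict inequalities. We may therefore assume~$f=f_j$ for some~$j$.

The event~$F_n:=\{x(f)\ge\kappa_j(\theta_n)\}$ has the form~$\{q_0(zf)\ge q_0(rf)+o(1)\}$. The function~$I$ is strictly convex, continuous near~$r$, and has gradient~$f$ at~$r$ along the hyperplane. So~$r$ is its unique minimizer on the limiting half-space. Consequently,
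\[
p_n^0:=q_0^{\otimes n}(F_n)=e^{-t^2(I(r)+o(1))},\qquad Sp_n^0\to\infty.
\]
For each~$\varepsilon>0$, the event~$F_n\cap\{\|z-r\|\ge\varepsilon\}$ has a strictly larger exponent. By~\eqref{eq:holder} with large~$k$, its probability under~$q^{\otimes n}$ is~$o(p_n^0)$. On the rest of~$F_n$, as in~\eqref{eq:lr}, the density of~$q^{\otimes n}$ with respect to~$q_0^{\otimes n}$ is at most
\[
\exp\{(q-q_0)(z)/\delta\}\le\exp\{\dot q_h(r)+C\varepsilon+o(1)\}.
\]
Hence~$\limsup p_j(\theta_n)/p_n^0\le e^{\dot q_h(r)}<w(r)$.

With probability~$w(f)=w(r)$, a segment has~$P(f_*)=q_0(f)$. A lift of such a~$P$ with second marginal~$q_0$ has~$f_*(Y)=f(U)$ almost surely. Under the law of the data, $N_j(\theta_n)$ is therefore binomial with~$S$ trials and success probability at least~$w(r)p_n^0$. Since~$Sp_n^0\to\infty$, the~$j$th constraint fails with probability tending to one.

\subsubsection*{Proof of~(ii)}
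Choose lifts with~$q_P=q_0$, so that~(H1) holds. By~\eqref{eq:g},
\[
g_P(r)\le-(q-q_0)(r)/\delta-\sum_Vb_V(r)\min\{L,\sigma_V(P)/\delta\}.
\]
Since~$\Lambda\{0<\sigma_V<L\delta\}\to0$, uniformly on bounded sets of~$r$,
\[
\E e^{g_P(r)}\le\Psi_L(r)+o(1),\qquad\Psi_L(r):=e^{-\dot q_h(r)}\,\E\exp\Big\{-L\sum_Vb_V(r)1\{\sigma_V(P)>0\}\Big\}.
\]
Each~$\Psi_L$ is continuous, and~$\Psi_L(r)\downarrow e^{-\dot q_h(r)}w(r)$ as~$L\to\infty$, by~\eqref{eq:w}. Within its hyperplane, $\Zc_\beta$ is a compact convex neighborhood of zero. By hypothesis, the increasing open sets~$\{\Psi_L<1\}$ cover its boundary~$\partial\Zc_\beta$. We can therefore fix~$L$, $\rho>1$ and~$\varepsilon>0$ such that~$\E e^{g_P(r)}\le1-\varepsilon$ on~$\rho\,\partial\Zc_\beta$ for all large~$n$.

The function~$g_P$ is positively homogeneous and unchanged by adding constants to~$r$. For~$r\in\rho\,\partial\Zc_\beta$ and~$v\in[0,1]$, Jensen's inequality gives~$\E e^{g_P(vr)}\le(1-\varepsilon)^v\le1-\varepsilon v$. Thus
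\begin{equation}\label{eq:mgf}
\E e^{g_P(r)}\le1-c\osc r\quad\text{whenever }r-q_0(r)\in\rho\Zc_\beta.
\end{equation}
This implies~(H2), by~$e^g\ge1+g$ and homogeneity. Let~$\Rc:=\{x:r_x-q_0(r_x)\in\rho\Zc_\beta\}$. Since~$\|q_P^\tau-q\|\le C\delta$, \eqref{eq:lr} gives~$\ell_P^{\tau_r}(x)\le\exp\{g_P(r_x)+C\eta\}$ when~$\|r-r_x\|\le\eta$. So~\eqref{eq:mgf} also implies~(H3).

Finally, $\|r_x-z\|\le Cm\delta\to0$. Fix~$\rho'\in(1,\rho)$. For large~$n$, $x\notin\Rc$ implies~$z\notin\rho'\Zc_\beta$. If~$\beta=\infty$, this is impossible and~$e_n=0$. Otherwise the infimum of~$I$ on the closure of the complement of~$\rho'\Zc_\beta$ exceeds~$\bar\beta$. The large deviation upper bound and~\eqref{eq:holder} then give~$Se_n\to0$. Proposition~\ref{prop:key} provides~$M_n'$ with~$S\|M_\Lambda^{(n)}-M_n'\|_{TV}\to0$. Total variation is subadditive over products and~$(M_n')^{\otimes S}\in\Pc_{\theta_n}^{(nS)}$, which proves~(ii).
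\end{proof}

\section{Auxiliary lemmas and proof of the coupling proposition}\label{sec:lemmas}

The two lemmas use standard flow and martingale arguments. For~$A\subseteq\Y^n$, let~$A^*$ be the set of~$(u_1,\ldots,u_n)\in\U^n$ such that~$u_1\times\cdots\times u_n$ meets~$A$.

\begin{lemma}\label{lem:dual}
If~$M$ is an exchangeable law on~$\Y^n$, there are~$M'\in\Pc_\theta^{(n)}$ and a permutation invariant~$A\subseteq\Y^n$ with~$\|M-M'\|_{TV}\le M(A)-q_\theta^{\otimes n}(A^*)$.
\end{lemma}

\begin{proof}
Let~$\Delta$ be the maximum of~$M(A)-q_\theta^{\otimes n}(A^*)$ over all~$A$. This set function is supermodular. The union of its maximizers is therefore a maximizer, and it is permutation invariant. By the max-flow min-cut theorem, some measure of mass~$1-\Delta$ on~$\{y_i\in u_i\text{ for all }i\}$ has marginals bounded by~$M$ and~$q_\theta^{\otimes n}$. Attach arbitrary admissible outcomes to the unmatched latent mass. The resulting law~$M'$ shares mass at least~$1-\Delta$ with~$M$.
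\end{proof}

\begin{lemma}\label{lem:iso}
Let~$E\subseteq\U^n$ be permutation invariant, $\min q\ge\underline q$, and~$a:=q^{\otimes n}(E)$. The constants below depend only on~$|\U|$ and~$\underline q$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If~$U\sim q^{\otimes n}$ and~$U'$ is obtained by redrawing its first coordinate, then $\Pb(U\in E,\,U'\notin E)\ge c\,a(1-a)/\sqrt n$.
\item Fix a connected graph on~$\U$ and an integer~$1\le l\le\sqrt n$. Let~$\partial_lE$ consist of the points of~$E$ that, for some edge~$\{u,v\}$, can be moved out of~$E$ by changing at most~$l$ coordinates from~$u$ to~$v$. Then~$q^{\otimes n}(\partial_lE)\ge c\,l\,a(1-a)/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let~$\Delta_i$ be the martingale differences of~$1_E(U)$ as the coordinates are revealed. By symmetry and Jensen's inequality, $\E|\Delta_i|\le2\Pb(U\in E,U'\notin E)$. Let~$\hat x$ be the frequency vector of~$(U_i,\ldots,U_n)$. Its law given~$U_i=u$ has density~$\hat x(u)/q(u)$ with respect to its unconditional law. Hence
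\[
|\Delta_i|\le\max_u\E|\hat x(u)/q(u)-1|\le\{\underline q(n-i+1)\}^{-1/2}.
\]
Insert both bounds in~$a(1-a)=\sum_i\E\Delta_i^2$.

(ii) First suppose that~$\U$ has two elements. Put~$E_0=E$ and~$E_{i+1}=E_i\setminus\partial_1E_i$, so that~$\partial_lE=E\setminus E_l$. If~$E_l$ has probability at most~$a/2$, the claim is immediate. Otherwise~(i) shows that each~$\partial_1E_i$, $i<l$, has probability at least~$c\,a(1-a)/\sqrt n$, and the claim follows by summing. The same bound holds with fewer than~$n$ coordinates.

In general, for an edge~$e$, let~$\Pi_e$ be the conditional expectation on~$L^2(q)$ that merges the endpoints of~$e$. Conditioning on the merged sample and applying the two-element case gives
\[
q^{\otimes n}(\partial_lE)\ge c\,l\,n^{-1/2}\,\|1_E-\Pi_e^{\otimes n}1_E\|_2^2.
\]
Let~$\Pi$ be the product of the~$\Pi_e$ in any order. A function whose norm is preserved by~$\Pi$ is fixed by every~$\Pi_e$, hence constant by connectivity. By compactness, $\Pi$ has norm at most~$1-c$ on centered functions, uniformly in~$q$. Since~$\Pi$ preserves constants and means, the same holds for~$\Pi^{\otimes n}$. Therefore
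\[
c\sqrt{a(1-a)}\le\|1_E-\Pi^{\otimes n}1_E\|_2\le\sum_e\|1_E-\Pi_e^{\otimes n}1_E\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write~$M=M_\Lambda^{(n)}$. Take a permutation invariant~$A\subseteq\Y^n$, and put
\[
E:=A^*,\qquad a:=q^{\otimes n}(E),\qquad J:=\int_{E\cap\Rc}s^2\,dq^{\otimes n}.
\]
By lemma~\ref{lem:dual}, it suffices to prove~$M(A)\le a+Ce_n$. All constants and all lower bounds on~$n$ below are independent of~$A$. In both cases of~(H1), $t\to\infty$.

Let~$D_P:=\max_\tau\|q_P^\tau/q-1\|/\delta$. In case~(b), $D_P\le C$. In case~(a), $\|q_P/q-1\|\le(R_P-1)/\underline q$ and~$R_P\le1/\underline q$, so~$D_P\le C(1+\log R_P^n)$. In both cases there is a constant~$s_0>0$ with
\begin{equation}\label{eq:D}
\E\big[D_P^2e^{s_0D_P}\big]\le C.
\end{equation}

\subsubsection*{Step 1: a balanced rule}
The map~$\tau\mapsto\E(q_P^\tau-q)/\delta$ is affine, and its image is bounded by~\eqref{eq:D}. The minimum of the linear form~$r$ on this image is~$\E g_P(r)$. By~(H2), the image contains a ball of radius~$c$ around zero in the space of signed measures of mass zero. We can therefore mix a fixed small fraction of the uniform rule with a compensating rule, and obtain a rule~$\tau^0$ with
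\[
\E q_P^{\tau^0}=q,\qquad\tau^0(u\,|\,y)\ge c\quad\text{for all }u\ni y.
\]
We claim that
\begin{equation}\label{eq:dens}
\E\ell_P^{\tau^0}(x)\le1+Cs(x)^2\quad\text{on }\Rc,\qquad\E\ell_P^{\tau^0}(x)\ge1-Ct^{-2}\quad\text{everywhere.}
\end{equation}
Put~$d:=q_P^{\tau^0}/q-1$ and~$\xi:=n\,x(d)=(q_P^{\tau^0}-q)(r_x)/\delta$. Then~$\E\xi=0$ and~$|\xi|\le s(x)D_P$. By~\eqref{eq:lr}, $\ell_P^{\tau^0}\le e^\xi\le1+\xi+\xi^2e^{|\xi|}$. This gives the upper bound in case~(b), and in case~(a) when~$s\le s_0$, by~\eqref{eq:D}. In case~(a) with~$s>s_0$, use~$\ell_P^{\tau^0}\le CR_P^n$.

If~$\|d\|\le1/2$, then~$\log(1+d)\ge d-d^2$ gives
\begin{equation}\label{eq:low}
\ell_P^{\tau^0}(x)\ge\exp\{\xi-n\|d\|^2\}.
\end{equation}
If~$\|d\|>1/2$, then~$1+\xi\le1+n\|d\|\le6n\|d\|^2$. So~$\ell_P^{\tau^0}\ge1+\xi-6n\|d\|^2$ always. Since~$n\|d\|^2\le t^{-2}D_P^2$, the lower bound in~\eqref{eq:dens} follows.

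\subsubsection*{Step 2: a gain from the boundary of~$E$}
Join two elements of~$\U$ if they share an outcome~$y$ with~$\E\mu_P(y)\ge c\delta$. For small~$c$, this graph is connected. Indeed, $-\delta\{g_P(1_V)+g_P(-1_V)\}$ is the total marked mass of the outcomes that belong both to a set in~$V$ and to a set outside~$V$. By~(H2), its mean is at least a constant times~$\delta$ for every~$V$.

Draw~$P\sim\Lambda$, and then~$(Y_i,U_i)_{i\le n}$ i.i.d.\ from~$\gamma_P^{\tau^0}$. The vector~$Y$ has law~$M$, and~$Y\in A$ implies~$U\in E$. Hence
\[
M(A)=\int_E\E\ell_P^{\tau^0}\,dq^{\otimes n}-G,\qquad G:=\Pb(U\in E,\,Y\notin A).
\]
If~$U$ can be moved out of~$E$ while keeping~$Y_i\in U_i$ for all~$i$, then~$Y\notin A$.

Fix an oriented edge~$(u,v)$ with shared outcome~$y$. Since~$\mu_P(y)\le C\delta$, and by~\eqref{eq:D}, there is a set of~$\Lambda$-probability at least~$c$ on which~$\mu_P(y)\ge c\delta$ and~$D_P\le C$. For~$P$ in this set, \eqref{eq:low} gives~$\ell_P^{\tau^0}(x)\ge c$ wherever~$s(x)\le C$. Given such a~$P$ and~$U$, the number of units with~$(Y_i,U_i)=(y,u)$ is binomial with~$nx(u)$ trials and success probability at least~$c\delta$. Each of these units may have its set changed to~$v$.

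In case~(a), $s\le1/\underline q$ everywhere, and there is at least one such unit with probability at least~$c\,x(u)$. Since~$x(u)$ is the conditional probability of~$U_1=u$ given~$x$,
\[
G\ge c\,q(u)\,q^{\otimes(n-1)}\{(u,U_2,\ldots,U_n)\in E,\ (v,U_2,\ldots,U_n)\notin E\}.
\]
If membership in~$E$ depends on the first coordinate, connectivity implies that this event occurs for some oriented edge. Lemma~\ref{lem:iso}(i) gives~$G\ge c\,a(1-a)/t$.

In case~(b), $x(u)\ge\underline q/2$ on~$\Rc$. For a small constant~$c'$, there are then at least~$l:=\lfloor c'm\rfloor$ such units with probability at least~$1/2$. Summing over oriented edges gives~$G\ge c\,q^{\otimes n}(\partial_lE\cap\Rc)$, and lemma~\ref{lem:iso}(ii) applies. In both cases,
\begin{equation}\label{eq:first}
M(A)\le\int_E\E\ell_P^{\tau^0}\,dq^{\otimes n}-c\,a(1-a)/t+Ce_n.
\end{equation}
The lower bound in~\eqref{eq:dens}, integrated over the complement of~$E$, shows that the integral is at most~$a+C(1-a)/t^2$. If~$a\ge1/2$, the desired bound follows. From now on~$a<1/2$, and~\eqref{eq:dens} and~\eqref{eq:first} give
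\begin{equation}\label{eq:I}
M(A)\le a+CJ-c\,a/t+Ce_n.
\end{equation}

\subsubsection*{Step 3: a rule that depends on the latent frequencies}
Choose constants~$c_1,C_1$ that serve both in~(H3) and in the upper bound of~\eqref{eq:dens}. Put~$c_2:=c_1/(2C_1)$ and~$\eta:=t^{-2/3}$. Independently of each other and of everything else, draw~$\zeta$ uniformly on~$[0,c_2]$ and~$\omega$ uniformly on~$[-\eta,\eta]^\U$. Define
\[
T(x):=\begin{cases}\tau^0&\text{if }s(x)\le\zeta,\\ \tau_{r_x+\omega}&\text{otherwise.}\end{cases}
\]
The values of~$T$ lie in a nonrandom set of at most~$1+|\U|!$ rules.

Draw~$P\sim\Lambda$ and then~$(Y_i,U_i)$ i.i.d.\ from~$\gamma_P$. Mark the units independently, unit~$i$ with probability~$(\mu_P/\gamma_P)(Y_i,U_i)$, and let~$Z$ be the number of marks. For each of the rules~$\tau$ above, form~$U^\tau$ by redrawing each marked~$U_i$ from~$\tau(\cdot\,|\,Y_i)$. Given~$P$, the vector~$U^\tau$ has law~$(q_P^\tau)^{\otimes n}$. If~$Y\in A$, then~$U$ and all the~$U^\tau$ belong to~$E$.

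The frequency vectors~$x$ and~$x^\tau$ of~$U$ and~$U^\tau$ satisfy~$\|r_{x^\tau}-r_x\|\le\delta Z/\underline q$. If~$T(x^\tau)\ne T(x)$ for some~$\tau$, then either~$\zeta$ is within~$\delta Z/\underline q$ of~$s(x)$, or two coordinates of~$r_x+\omega$ are within~$2\delta Z/\underline q$ of each other. Given the sample and the marks, this has probability at most~$C\delta Z/\eta$. When it does not happen, the rule~$\tau=T(x)$ satisfies~$T(x^\tau)=\tau$. Therefore
\begin{equation}\label{eq:split}
M(A)\le\sum_\tau\Pb\big(U^\tau\in E,\,T(x^\tau)=\tau\big)+\frac{C\delta}\eta\,\E\big[Z\,1\{U\in E\cap\Rc\}\big]+e_n.
\end{equation}

Given~$P$, the measure~$F\mapsto\E[Z1\{U\in F\}\,|\,P]$ has density
\[
\sum_{u:\,x(u)>0}nx(u)\,\frac{\mu_P(u)}{q(u)}\prod_v\Big(\frac{q_P(v)}{q(v)}\Big)^{nx(v)-1\{v=u\}}
\]
with respect to~$q^{\otimes n}$. Here~$n\mu_P(u)\le Cm$. The product is at most~$R_P^n$ in case~(a). In case~(b) it is at most~$C$ on~$\Rc$, as in~\eqref{eq:lr}. The second term of~\eqref{eq:split} is thus at most~$Ca\,m\delta/\eta=Ca\,t^{-4/3}$.

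The first term is at most~$\int_{E\cap\Rc}\E\ell_P^{T(x)}(x)\,dq^{\otimes n}+Ce_n$. Put~$\pi:=\min\{1,s/c_2\}$, the probability that~$\zeta<s$. By~\eqref{eq:dens} and~(H3), the integrand is at most
\[
1+(1-\pi)C_1s^2+\pi(-c_1s+C_1\eta).
\]
The choice of~$c_2$ gives~$(1-\pi)C_1s^2\le c_1\pi s/2$. Also~$C_1\pi\eta\le c_1\pi s/4+C\eta^2$: this is clear if~$s\ge4C_1\eta/c_1$, and otherwise~$\pi\le C\eta$. Finally, $\pi\ge cs$ on~$\Rc$, because~$s$ is bounded there. The integrand is thus at most~$1-cs^2+Ct^{-4/3}$, and
\begin{equation}\label{eq:II}
M(A)\le a-cJ+Ca\,t^{-4/3}+Ce_n.
\end{equation}

\subsubsection*{Step 4: conclusion}
A convex combination of~\eqref{eq:I} and~\eqref{eq:II}, with positive weights that do not depend on~$n$, eliminates~$J$:
\[
M(A)\le a-c\,a\,t^{-1}+Ca\,t^{-4/3}+Ce_n.
\]
Since~$t\to\infty$, the right-hand side is at most~$a+Ce_n$ for all large~$n$.
\end{proof}

\end{document}
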